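# Joint Effects from Single-variable Interventions under Invertible Outcome Mechanisms: A Dimension Threshold for Generic Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when observational data and experiments on one treatment at a time determine the effect of setting $K$ treatments jointly, if hidden confounders interact with the treatments in an unknown way. The outcome is a piecewise smooth invertible function of a $d$-dimensional noise, with no additivity or monotonicity. For finite-valued treatments that do not cause one another, and a generic smooth positive noise density, all joint effects and individual counterfactuals are identified if $d\le K$, and no joint interventional distribution is identified if $d>K$. For continuous treatments with acyclic additive-noise equations, the experiments alone generically suffice exactly when $d\le K-1$.

In the finite case we also allow outcomes of any dimension with private noise, provided that the confounder is an unknown function of the treatments and the outcome. Generic smooth confounding of dimension at most $K-1$ then gives identification against all models of this kind, stably under overlap, and this fails in dimension $K$. Finally, for continuous treatments, nondegenerate Gaussian noise and homeomorphic outcome mechanisms, joint effects are identified within that class in every dimension.

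## 1 MOTIVATION & CONTRIBUTION

The number of treatment combinations is exponential in the number of treatments, so most combinations are never tested. Saengkyongam and Silva (2020) showed that their effects can nevertheless be inferred from observational data and single-variable experiments, even with hidden confounding. Their outcome equation is $Y=f_Y(X)+U$, and all noise terms are jointly Gaussian.

Additivity makes every unit respond to a change of treatment by the same amount. The hidden factors that determine who is treated cannot also determine who benefits. Kekić et al. (2025) allow such heterogeneity, but make the outcome a sum of separate contributions from the treatments, or from groups that are intervened on together. Neither model covers an untested interaction whose size depends on a hidden confounder.

**Example 1.** A biologist records the on/off status of $K$ genes and a long expression profile $Y$, in untouched cells and after switching each gene separately. A few hidden quantities, such as stress and cell-cycle phase, influence which genes are on. They also change how the genes interact. The profile reflects this hidden state, but through an unknown map that differs for each of the $2^K$ gene configurations. Can the biologist predict the distribution of $Y$ when all genes are set at once?

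**Contribution:** We replace additivity of the outcome by invertibility in a $d$-dimensional noise. For generic noise densities, the answer then depends on how $d$ compares with the number of data regimes. Under the definitions of Section 3, Theorems 1 and 2 give the following.

| Treatments | Data | Generically identified | Generically unidentified |
|---|---|---|---|
| finite, no edges among them | observations and experiments | $d\le K$ | $d\ge K+1$ |
| continuous, additive noise | experiments only | $d\le K-1$ | $d\ge K$ |
| continuous, additive noise | observations and experiments | $d\le K-1$ | $d\ge K+1$ |

The case $d=K$ in the last row remains open. The positive results hold for every admissible outcome mechanism, and they also identify individual counterfactuals.

Theorem 3 treats Example 1. For finite treatments, the outcome may have any dimension and any private noise, as long as the confounder can be decoded from it. A generic confounder of dimension $d\le K-1$ gives identification without knowledge of $d$ or of the decoder, and $K-1$ cannot be replaced by $K$. Theorem 5 shows that this identification is stable under overlap. Theorem 4 shows that, if Gaussianity is kept, the additive outcome equation of Saengkyongam and Silva can be replaced by any homeomorphism, in any dimension.

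The source of identification is the confounding itself. Each treatment combination shows a few reweightings of the hidden state, in unknown coordinates. Nearby combinations share some of these reweightings. We prove that, below the threshold, there is generically only one way to fit all the views together.

## 2 BACKGROUND & RELATED WORK

### 2.1 BACKGROUND

**Structural Causal Models:** Each observed variable is a function of its parents and a noise term (Pearl, 2009). Dependence among the noise terms represents hidden confounding. The intervention $do(X_k=a)$ replaces the equation for $X_k$ by the constant $a$. It leaves the other equations and the noise distribution unchanged.

**Jets and Dimension Counting:** The *$r$-jet* of a smooth function at a point is its Taylor polynomial of order $r$. A scalar $r$-jet on $\mathbb R^d$ has $\binom{r+d}{d}$ coefficients. A *submersion* is a smooth map with surjective differential. We use three standard facts:

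1. The zero set of a submersion into $\mathbb R^q$ is empty or a manifold of codimension $q$.
2. Preimages of null sets under submersions are null.
3. A smooth image in $\mathbb R^q$ of a manifold of dimension less than $q$ is null.

### 2.2 RELATED WORK

**Joint Effects from Simpler Experiments:** Lee et al. (2019) characterize nonparametric identification from collections of experiments. Our query is not identified in that generality (Saengkyongam and Silva, 2020). Jeunen et al. (2022) and Elahi et al. (2024) study other designs under additive Gaussian noise. Kekić et al. (2025) use additivity across treatments, and Bravo-Hermsdorff et al. (2023) use a known factorization of the regime distributions. We impose none of these forms on the outcome.

**Invertible Mechanisms:** Nasr-Esfahany et al. (2023) identify counterfactuals of bijective mechanisms. Their results require either a scalar monotone mechanism or an observed backdoor variable with sufficient variability. Bijectivity alone is insufficient (Nasr-Esfahany and Kiciman, 2023). Ribeiro et al. (2025) extend the monotone results to vector outcomes through optimal transport maps, and Tan et al. (2026) relax global monotonicity within triangular models. We have no observed adjustment variable and no monotone or triangular structure in the outcome.

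**Origins of the Proof Techniques:** Canceling an unknown Jacobian by taking density ratios is familiar from nonlinear ICA (Hyvärinen et al., 2019). So are counterexamples built from measure-preserving maps (Hyvärinen and Pajunen, 1999). Our dimension counts use the method of multijet transversality (Golubitsky and Guillemin, 1973), and our notion of genericity follows prevalence (Hunt et al., 1992).

The closest geometric result is due to Gortler et al. (2013). They show that a generic placement of a $(d+1)$-connected graph in $\mathbb R^d$ is determined, up to an affine map, by affine views of its neighborhoods. Theorem 3 has the same threshold on the $K$-connected hypercube, although our views are related by arbitrary nonlinear maps.

## 3 PROBLEM SETTING

Let $X=(X_1,\dots,X_K)$, $K\ge2$, be treatments with noise terms $V=(V_1,\dots,V_K)$. We consider two cases.

- **Finite case.** $X=V$ takes values in $\mathcal X=\prod_k\{1,\dots,m_k\}$, with all $m_k\ge2$. The treatments may be arbitrarily dependent, but do not cause one another. We write $n=|\mathcal X|$ and $v(x)=x$.
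- **Continuous case.** $\mathcal X=\mathbb R^K$ and $X_k=f_k(X_1,\dots,X_{k-1})+V_k$. The order is known. The $f_k$ are unknown smooth functions, normalized by $f_k(0)=0$. We write $v(x)$ for the vector of residuals. The map $x\mapsto v(x)$ is a triangular bijection with unit Jacobian.

The outcome is
$$Y=f_Y(X,U),\qquad U,Y\in\mathbb R^d .$$
We call the model **invertible** if two conditions hold.

1. The map $F(x,u)=(x,f_Y(x,u))$ restricts to a $C^\infty$ diffeomorphism between two open subsets of $\mathcal X\times\mathbb R^d$ of full measure. This allows piecewise smooth bijections.
2. $(V,U)$ has a strictly positive density $p(v,u)$ that is a Schwartz function of its continuous arguments.

The **data** are the law of $(X,Y)$ without intervention (regime $0$) and its laws under $do(X_k=a)$ for all $a$ (regime $k$). The **joint effect** at $x$ is the law $Q_x$ of $Y(x)=f_Y(x,U)$. A **rival** is another model of the class under discussion, and its components carry primes.

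Let $\ell_k(v)$ be the line through $v$ along which only coordinate $k$ varies. Put $p_0=p$. Let $p_k(v,u)$ be the sum or integral of $p(\cdot,u)$ over $\ell_k(v)$, and let $p_*(u)$ be the density of $U$. In regime $k$, the unintervened treatments and $U$ have joint density
$$p_k(v(x),u).\tag{1}$$

**Genericity.** For a given density $p$, consider the tilted densities
$$p_\theta(v,u)\propto p(v,u)\exp\{G(v,u)\,q_\theta(v,u)\}.\tag{2}$$
In the finite case, $G=e^{-|u|^2}$ and $q_\theta(v,\cdot)$ is a separate polynomial of degree at most $D$ for each $v$. In the continuous case, $G=e^{-|v|^2-|u|^2}$ and $q_\theta$ is one polynomial in $(v,u)$ of degree at most $D$. The vector $\theta$ lists the coefficients.

A property holds for **generic** $p$ if, for every sufficiently large $D$ and every starting density $p$, it holds for $p_\theta$ for Lebesgue-almost every $\theta$. The required $D$ will depend only on $d$ and $\mathcal X$. Thus an arbitrarily small random tilt of any density has the property with probability one. Rivals are never assumed to be generic. The normalizing constant in (2) cancels in all our arguments, and we omit it.

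## 4 UNIDENTIFIABILITY UNDER HIGH-DIMENSIONAL CONFOUNDING

At a fixed $x$, the data show the images under $f_Y(x,\cdot)$ of $K+1$ measures. If $d>K$, there is room to rearrange $U$ while preserving all of them.

**Theorem 1 (Unidentifiability above the threshold).** *Let $d\ge K+1$. For generic $p$, every invertible model with density $p$ has an invertible rival with the same $p$, the same data, and $Q'_x\ne Q_x$. The inequality holds for every $x$ in the finite case, and on a set of positive measure in the continuous case. In the continuous case without observational data, $d\ge K$ is enough.*

*Proof.* Fix $v$. We first show that
$$\theta\mapsto\big(\nabla_u\log p_{\theta,j}(v,0)\big)_{j\in\{0,1,\dots,K,*\}}\tag{3}$$
is a submersion. Vary $q_\theta$ in the direction $h(\cdot)\langle b,u\rangle$, where $h\ge0$ is a function of the treatment noise and $b\in\mathbb R^d$. The $j$th gradient changes by $b$ times a positively weighted integral of $h$. The integral is over $\{v\}$ for $j=0$, over $\ell_j(v)$ for $1\le j\le K$, and over the whole space for $j=*$.

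Take $h_0=1$. Let $h_k$ be the product of the squared distances to the lines $\ell_j(v)$, $j\ne k$, and let $h_*$ be the product over all $K$ lines. The resulting matrix of integrals is triangular with positive diagonal, so (3) is a submersion.

Since $d\ge K+1$, it follows that for generic $p$ the $K+1$ functions
$$r_k=p_k(v,\cdot)/p_0(v,\cdot),\qquad w=p_*/p_0(v,\cdot)$$
have independent gradients at $u=0$. Complete them to local coordinates $(r,w,\xi)$. In these coordinates the measure $p_0(v,u)\,du$ has a smooth positive density. Replace $w$ by the primitive $t$ of this density with respect to $w$, starting at $w(0)$. The measure becomes Lebesgue measure in $(r,t,\xi)$, and $w$ is strictly increasing in $t$.

Let $\sigma_v$ be the reflection $t\mapsto-t$ on a small coordinate box centered at $u=0$, and the identity elsewhere. It preserves $p_0\,du$ and $r$, and hence every $p_k\,du$. It does not preserve $p_*\,du=wp_0\,du$, which gives different masses to the two halves of the box. Set
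$$f'_Y(x,u)=f_Y(x,\sigma_{v(x)}(u)).$$
By (1), the data are unchanged. The law $Q_x$ changes whenever $f_Y(x,\cdot)$ is injective off a null set.

In the finite case, do this separately for each $v$. In the continuous case, $(v,r,t,\xi)$ are joint local coordinates, and we reflect $t$ on a box in these coordinates. In both cases the reflection is smooth off a closed null set, so the rival is invertible. Without observational data, discard $p_0$ and use $p_1$ as the reference density. Only $K$ independent gradients are then needed. $\square$

The discontinuity can be avoided when one more dimension is available. Rotate the $(t,\xi_1)$-plane about the center of the box. Let the angle be a smooth compactly supported function of the squared radius and the other coordinates, equal to $\pi$ near the center.

Below the threshold, exceptional densities still have to be excluded.

**Example 2.** Take $K\ge3$ binary treatments, $V$ uniform, $d=1$ and $Y=U$. Let $U\mid V=v$ be $\mathcal N(1,1)$ for $v\in\{\mathbf 0,\mathbf 1\}$ and $\mathcal N(0,1)$ otherwise. In the rival, change the mean at $v=\mathbf 1$ to $-1$, and put $Y=-U$ when $x$ is within Hamming distance one of $\mathbf 1$. The data at $x$ involve only values $v$ within distance one of $x$, and these never include both $\mathbf 0$ and $\mathbf 1$. Hence the data agree. But $Q_{\mathbf 0}$ has mean $2/n$, while $Q'_{\mathbf 0}$ has mean $0$.

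## 5 PROPOSED APPROACH

### 5.1 MAIN ASSUMPTIONS

Our first identification result uses three assumptions.

1. (Invertibility) The model is invertible in the sense of Section 3.
2. (Dimension) $d\le\kappa$, where $\kappa=K$ in the finite case and $\kappa=K-1$ in the continuous case.
3. (Genericity) The noise density is generic.

Theorem 1 and Example 2 explain the need for the last two. Section 5.3 relaxes the first.

### 5.2 MODEL IDENTIFICATION

**Theorem 2 (Identifiability up to the threshold).** *Let $d\le\kappa$. For generic $p$, the following holds for every invertible model with density $p$. If an invertible rival has the same data, there is a single almost-everywhere invertible map $\varphi$ such that*
$$f'_Y(x,u)=f_Y(x,\varphi(u))\ \text{ for almost all }(x,u),\qquad \varphi(U')\overset{\mathrm{law}}=U .$$
*Hence $Q_x$ and the counterfactual maps $f_Y(\tilde x,\cdot)\circ f_Y(x,\cdot)^{-1}$ are identified. This holds for all $x,\tilde x$ in the finite case and almost all $x,\tilde x$ in the continuous case. In the continuous case the observational data are not needed.*

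A rival defines one change of noise coordinates for each treatment combination. If these maps take $s\ge2$ distinct values, their relative positions are described by $d(s-1)$ unknown functions. We show that the data impose at least $\kappa(s-1)+1$ differential equations on those functions, and that generically such a system has no solution.

#### Identifying the treatment equations

**Lemma 1.** *In the continuous case, the experiments determine $f_1,\dots,f_K$. This needs only continuity of the $f_k$.*

*Proof.* Suppose $f_i=f'_i$ for $i<j$, so both models use the same coordinates $v_1,\dots,v_{j-1}$. In regime $k$, with $1\le k<j$, the regression of $X_j$ on its predecessors is
$$f_j(x_1,\dots,x_{j-1})+\mathbb E[V_j\mid V_i=v_i(x)\text{ for }i<j,\ i\ne k].$$
The last term is continuous and does not involve $v_k$. So $f_j-f'_j$, written in the coordinates $v$, does not depend on any $v_k$. It is constant, and the normalization makes it zero. $\square$

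#### Counting the constraints

A **frame** consists of a finite set $\mathcal D$ of values of $v$, a list of $N$ subsets of $v$-space called *cells*, and a subspace $W_v\subset\mathbb R^N$ for each $v\in\mathcal D$. We use the following frames.

- In the finite case, $\mathcal D=\mathcal X$, the cells are the $N=n$ points, and $W_v$ is spanned by the indicator vectors of $\{v\},\ell_1(v),\dots,\ell_K(v)$.
- In the continuous case, $\mathcal D$ is a product grid with $m=K+1$ values per coordinate. The cells are the $N=Km^{K-1}$ axis-parallel lines through the grid points. The space $W_v$ is spanned by the coordinate vectors of the $K$ lines through $v$.

Let $\mathbf p(u)\in(0,\infty)^N$ list the values or line integrals of $p(\cdot,u)$ on the cells. The functions $L\cdot\mathbf p$, $L\in W_v$, are the linear combinations of the densities $p_k(v,\cdot)$, with $k=0$ omitted in the continuous case. For $B\subset\mathcal D$, put $W(B)=\sum_{v\in B}W_v$.

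In the finite case we need a nonlinear rank bound, which is used again in Section 5.3. For $P\in(0,\infty)^{\mathcal X}$, write $P(\ell)=\sum_{z\in\ell}P_z$ and define
$$R_x(P)=\Big(\frac{P_x}{P(\ell_k(x))}\Big)_{k=1}^K,\qquad R_B=(R_x)_{x\in B}.\tag{4}$$
Let $\rho(B)$ be the maximal rank of the differential of $R_B$. Since $R_B$ is rational, this rank is attained on an open set of full measure. The map $R_{\mathcal X}$ determines $P$ up to scale, because $P_x/P_z=R_{x,k}/R_{z,k}$ whenever $z\in\ell_k(x)$.

**Lemma 2.** *For every $K\ge1$ and nonempty $B\subset\mathcal X$,*
$$\rho(B)\ge\min\{|B|+K-1,\ n-1\}.$$

*Proof.* For $K=1$, the map lists $|B|$ coordinates of $P/\sum_zP_z$, and the claim is immediate.

Let $K\ge2$. Divide $\mathcal X$ into $m=m_K$ slices according to the last coordinate. Each slice has $n/m\ge2^{K-1}\ge K$ points. Let slice $a$ contain $b_a$ points of $B$ and $c_a$ other points. Let $H$ be the set of slices with $b_a>0$, and put $h=|H|$.

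Call the first $K-1$ ratios in (4) horizontal and the last vertical. Horizontal ratios in different slices involve different entries of $P$. By induction, their total maximal rank is at least
$$|B|-h+\sum_{a\in H}\min\{K-1,c_a\}.\tag{5}$$
They are unchanged when we rescale a slice or alter entries in a slice outside $H$. We may therefore add to (5) the maximal rank of the vertical ratios along these directions. Both maxima are attained together, since all the matrices involved are rational in $P$. We work with $\Gamma_x=\log(P(\ell_K(x))/P_x)$.

*Case $h<m$.* Fix $a\in H$ and a slice $e\notin H$. As rows, take $\Gamma_x$ for the $b_a$ points of $B$ in slice $a$, and for one point of $B$ in each other slice of $H$. As columns, take the $b_a$ entries of slice $e$ on the vertical lines through the first points, and the log-scales of the slices in $H\setminus\{a\}$.

Evaluate the Jacobian where $P=t$ on the slices in $H\setminus\{a\}$ and $P=1$ elsewhere. As $t\to0$, it tends to a block triangular matrix with diagonal blocks $I/(m-h+1)$ and $-I$. The added rank is thus at least $b_a+h-1$. Since $b_a\ge1$ and $b_a+c_a\ge K$,
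$$\rho(B)\ge|B|-1+b_a+\min\{K-1,c_a\}\ge|B|+K-1 .$$

*Case $h=m$.* Take one point of $B$ in each slice. At $P\equiv1$, the Jacobian of their $\Gamma_x$ with respect to the log-scales is $m^{-1}\mathbf 1\mathbf 1^\top-I$, of rank $m-1$. Hence
$$\rho(B)\ge|B|-1+\sum_a\min\{K-1,c_a\}.$$
If every $c_a\le K-1$, the right side is $n-1$. If some $c_a\ge K$ and another $c_{a'}\ge1$, it is at least $|B|+K-1$.

Otherwise $B$ contains all slices but one. The horizontal ratios then determine a full slice up to scale, and the vertical ratios determine each vertical line up to scale. They do so by rational formulas, so $\rho(B)=n-1$. $\square$

**Lemma 3.** *In either frame, every partition of $\mathcal D$ into $s\ge2$ nonempty blocks $B_1,\dots,B_s$ satisfies*
$$\sum_i\dim W(B_i)\ge N+\kappa(s-1)+1.\tag{6}$$
*In the finite case, it also satisfies*
$$\sum_i\rho(B_i)\ge n+(K-1)(s-1).\tag{7}$$

*Proof.* In the finite case $n\ge2K$, so at most one block has more than $n-K$ points. By Lemma 2, such a block has $\rho(B)\ge n-1\ge|B|$, and every other block has $\rho(B)\ge|B|+K-1$. This proves (7). The map $R_B$ is a scale-invariant function of the projection of $P$ onto $W(B)$. Thus $\dim W(B)\ge\rho(B)+1$, and (6) follows.

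In the continuous case, $\dim W(B)$ is the sum of the sizes of the $K$ projections of $B$ that omit one coordinate. By the inequality of Loomis and Whitney (1949), the product of these sizes is at least $|B|^{K-1}$. Hence $\dim W(B)\ge K|B|^{1-1/K}$.

By concavity, the sum of these lower bounds is smallest when $s-1$ blocks are singletons. Also $t^{1-1/K}\ge t/m$ for $t\le m^K$. Therefore
$$\sum_i\dim W(B_i)\ge K\Big(s-1+\frac{m^K-s+1}{m}\Big)=N+\frac{K^2}{K+1}(s-1)>N+(K-1)(s-1).\qquad\square$$

#### Excluding other solutions

**Lemma 4.** *Fix a frame and integers $r,s$. If $D$ is large in terms of $N,r,s$, then for any distinct $u^1,\dots,u^s$, the map from $\theta$ to the $r$-jets of $\mathbf p_\theta$ at these points is a submersion.*

*Proof.* Fix a cell. Choose $h(v)\ge0$ that vanishes on all other cells, but not identically on this one. An indicator works in the finite case. The product of the squared distances to the other lines works in the continuous case.

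In the direction $q=h(v)b(u)$, only the chosen coordinate of $\mathbf p_\theta$ changes. Its derivative is $b(u)$ times a smooth positive function. Take $b$ to be $\prod_{j\ne i}|u-u^j|^{2r+2}$ times an arbitrary polynomial of degree at most $r$. This produces any $r$-jet at $u^i$ and the zero jet at the other points. $\square$

**Lemma 5.** *Fix a frame and let $d\le\kappa$. For generic $p$, the following holds. Let $O\subset\mathbb R^d$ be open, let $\mathbf p':O\to\mathbb R^N$ be any function, and let $\varphi_v:O\to\mathbb R^d$, $v\in\mathcal D$, be local diffeomorphisms. If*
$$L\cdot\mathbf p'(u)=|\det\nabla\varphi_v(u)|\;L\cdot\mathbf p(\varphi_v(u))\quad\text{for all }v\in\mathcal D,\ L\in W_v,\ u\in O,\tag{8}$$
*then all the $\varphi_v$ are equal.*

*Proof.* Suppose they are not. Choose a point of $O$ at which they take the largest number $s\ge2$ of distinct values. Nearby, distinct values remain distinct, and by maximality equal values remain equal. Locally, then, there is a partition $B_1,\dots,B_s$ of $\mathcal D$ with one map $\varphi^i$ per block. Put $\psi_i=\varphi^i\circ(\varphi^1)^{-1}$, defined near some point $u^1$. Then $\psi_1$ is the identity, and the points $u^i=\psi_i(u^1)$ are distinct.

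Consider the space of linear relations
$$\Lambda=\Big\{(L_1,\dots,L_s):L_i\in W(B_i),\ \sum_iL_i=0\Big\}.$$
By (6), its dimension $E$ is at least $d(s-1)+1$. Summing (8) along a relation eliminates $\mathbf p'$ and gives
$$\sum_i|\det\nabla\psi_i|\;L_i\cdot(\mathbf p\circ\psi_i)=0\quad\text{near }u^1,\text{ for all }(L_i)\in\Lambda.\tag{9}$$

We show that for almost every $\theta$, no such maps satisfy (9) with $\mathbf p=\mathbf p_\theta$. Fix the partition, a basis of $\Lambda$, and an integer $r$. Let $J$ be the set of choices of $u^1$ and of $(r+1)$-jets of $\psi_2,\dots,\psi_s$ at $u^1$, with invertible linear parts and distinct $u^1,\dots,u^s$. It is an open subset of a Euclidean space, with
$$\dim J=d+d(s-1)\binom{r+1+d}{d}.$$
The $r$-jets at $u^1$ of the $E$ expressions in (9) define a smooth map $\Phi(\theta,j)$, $j\in J$, with $E\binom{r+d}{d}$ components.

For fixed $j$, this map is a composition of three submersions.

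1. The first sends $\theta$ to the $r$-jets of $\mathbf p_\theta$ at the $u^i$ (Lemma 4).
2. The second composes the $i$th jet with $\psi_i$ and multiplies it by $|\det\nabla\psi_i|$. It is a linear isomorphism.
3. The third applies the $E$ independent relations to each Taylor coefficient. It is a linear surjection.

Hence $\Phi^{-1}(0)$ has codimension $E\binom{r+d}{d}$. Since $E>d(s-1)$ and $\binom{r+1+d}{d}/\binom{r+d}{d}\to1$, this codimension exceeds $\dim J$ for large $r$. The zero set then has smaller dimension than $\theta$-space, so its projection to that space is null. There are finitely many partitions. $\square$

*Proof of Theorem 2.* By Lemma 1, both models have the same $v(x)$. Put
$$\varphi_{v(x)}=f_Y(x,\cdot)^{-1}\circ f'_Y(x,\cdot).$$
The map $(v,u)\mapsto(v,\varphi_v(u))$ is a diffeomorphism from an open set $\widetilde O$ of full measure onto another. By (1) and a change of variables, equality of the data in regime $k$ gives
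$$p'_k(v,u)=|\det\nabla\varphi_v(u)|\,p_k(v,\varphi_v(u)).\tag{10}$$
This holds almost everywhere, and hence on all of $\widetilde O$ by continuity. In the finite case, Lemma 5 now shows that the $\varphi_v$ agree on a common open set of full measure.

In the continuous case, take $p$ generic for all grids with rational coordinates. There are countably many, and one bound on $D$ serves them all. Suppose $\varphi_v(u)\ne\varphi_{\tilde v}(u)$ for some $(v,u),(\tilde v,u)\in\widetilde O$.

Parameterize a grid by its $K(K+1)$ coordinate values. The pairs (grid, $u$) with $\mathcal D\times\{u\}\subset\widetilde O$ form an open set of full measure. The pairs for which $\varphi$ is defined and differs at two grid points form a nonempty open set. The intersection therefore contains a rational grid. On that grid, (10) for $k=1,\dots,K$ contradicts Lemma 5.

In both cases, then, $\varphi_v=\varphi$ almost everywhere. Summing or integrating (10) for $k=1$ over $v_2,\dots,v_K$ shows that $\varphi(U')$ has the law of $U$. Thus $Q'_x=Q_x$, and $\varphi$ cancels in the counterfactual maps. $\square$

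### 5.3 OUTCOMES WITH PRIVATE NOISE

In Example 1, the outcome has far more than $K$ coordinates, although few directions of its variation are confounded. We now separate these two dimensions in the finite case.

Let $\Delta$ be the open probability simplex on $\mathcal X$. A **revealing model** has a confounder $C$, a private noise $Z$, and outcomes $Y(x)=f_Y(x,C,Z)$, all in standard Borel spaces. It satisfies two conditions.

1. $\Pr(V=x\mid C,Z)=\pi_x(C)$ for a measurable map $\pi$ into $\Delta$.
2. For each $x$, some measurable map $g_x$ satisfies $g_x(Y(x))=C$ almost surely.

The decoders $g_x$ are unknown and need not be related to one another. Every invertible model is revealing, with $C=U$. For smooth $\pi:\mathbb R^d\to\Delta$, we define genericity as in (2), using $\pi_{\theta,x}(c)\propto\pi_x(c)\exp\{e^{-|c|^2}q_\theta(x,c)\}$.

**Theorem 3 (Identifiability against all revealing models).**

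*(a) Let $1\le d\le K-1$. For generic smooth $\pi:\mathbb R^d\to\Delta$, consider any revealing model with this $\pi$ in which $C$ has a density. Every revealing rival with the same data has $Q'_x=Q_x$ for all $x$. No dimension bound or smoothness is imposed on the rival.*

*(b) This statement is false for $d=K$.*

The data at $x$ are the measures
$$\nu_{x,0}=\Pr(X=x,\,Y\in\cdot\,),\qquad \nu_{x,k}=\Pr(X=x,\,Y\in\cdot\mid do(X_k=x_k)).$$
Put $w_x(y)=\pi_x(g_x(y))$. The two conditions above give
$$\nu_{x,0}=w_xQ_x,\qquad \nu_{x,k}(dy)=\sum_{z\in\ell_k(x)}\pi_z(g_x(y))\,Q_x(dy).\tag{11}$$
The data therefore determine
$$r_x(y):=\Big(\frac{d\nu_{x,0}}{d\nu_{x,k}}(y)\Big)_{k=1}^K=R_x\big(\pi(g_x(y))\big).\tag{12}$$
To obtain $Q_x$, we need $w_x(y)$. Equation (12) gives only $K$ constraints on a vector with $n-1$ degrees of freedom. The others come from the remaining treatment combinations $z$: the image of the same vector under $R_z$ must lie on the $d$-dimensional surface traced by $r_z$.

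Call $c$ *regular* if every $R_B$ has rank $\rho(B)$ at $\pi(c)$. A *match* is a family $(c_z)_{z\in\mathcal X}$ of regular points for which some $P\in\Delta$ satisfies
$$R_z(P)=R_z(\pi(c_z))\quad\text{for all }z.\tag{13}$$
If all the $c_z$ equal $c$, then $P=\pi(c)$. Call $c$ *exceptional* if it is not regular or occurs in a nonconstant match.

**Lemma 6.** *If $d\le K-1$, the exceptional set is Lebesgue null for generic $\pi$.*

*Proof.* By the proof of Lemma 4 with $r=0$, the map $\theta\mapsto(\pi_\theta(c^1),\dots,\pi_\theta(c^s))\in\Delta^s$ is a submersion whenever the $c^i$ are distinct. The case $s=1$ and Fubini's theorem show that, for almost every $\theta$, almost every $c$ is regular.

A nonconstant match partitions $\mathcal X$ into blocks $B_1,\dots,B_s$, $s\ge2$, on which it takes distinct values $c^1,\dots,c^s$. Fix the partition, and consider all tuples $(\theta,c^1,\dots,c^s,P)$ arising in this way.

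Near one such tuple, choose for each $i$ a set of $\rho(B_i)$ components of $R_{B_i}$ with independent differentials at $\pi_\theta(c^i)$. By scale invariance, they remain independent on $\Delta$. The corresponding equations in (13) are submersive in $\theta$. By (7), the tuples are therefore covered by countably many manifolds of dimension
$$\dim\theta+sd+(n-1)-\sum_i\rho(B_i)\le\dim\theta+d-1 .$$
Their projections to $(\theta,c^i)$ are null. Apply Fubini's theorem and take the union over $i$ and over partitions. $\square$

*Proof of Theorem 3(a).* Take $\pi$ as in Lemma 6. By (11) and positivity, $Q_z$, $Q'_z$ and all the $\nu_{z,k}$ have the same null sets. Apply the true decoders to the rival's outcomes, and put $c_z=g_z(Y'(z))$. Almost surely, no $c_z$ is exceptional. Using (12) in both models,
$$R_z(\pi'(C'))=r_z(Y'(z))=R_z(\pi(c_z))\quad\text{for all }z.$$
So $(c_z)$ is a match, and it must be constant. It follows that $\pi'(C')=\pi(g_x(Y'(x)))$. Hence $w'_x=w_x$ almost everywhere, and
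$$Q'_x=\nu_{x,0}/w'_x=\nu_{x,0}/w_x=Q_x.\qquad\square$$

*Proof of Theorem 3(b).* Fix $x$ and $P\in\Delta$ at which $R_x$ has rank $K$. Increase an entry that lies on no line through $x$, and renormalize. The new vector has the same value and rank of $R_x$, but a smaller $x$-entry.

Since $d=K$, we can choose a smooth $\pi$ that takes these two values at two points where $R_x\circ\pi$ has invertible differential. There are then disjoint open sets $O_1,O_2$ that $R_x\circ\pi$ maps diffeomorphically onto one small ball, with $\inf_{O_1}\pi_x>\sup_{O_2}\pi_x$. By the inverse function theorem, such sets also exist for all sufficiently small $\theta$.

Let $C$ be standard Gaussian, let $Z$ be independent and uniform on $[0,1]$, and put $Y(z)=(C,Z)$ for all $z$. On $O_i\times[0,1]$, use the coordinates $(r,t)$, where $r=R_x(\pi(c))$. There $\nu_{x,0}$ has a density $a_i(r)$. After shrinking the ball, both densities exceed some $\gamma>0$.

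Let $\sigma$ exchange the sets $S_i=\{t\le\gamma/a_i(r)\}$ through $(r,t)\mapsto(r,ta_1(r)/a_2(r))$ and its inverse, and fix all other points. It preserves $\nu_{x,0}$ and $r_x$, and hence all the data. The rival with $Y'(x)=\sigma(C,Z)$ is revealing, because $\sigma$ is a bijection. The two sets have equal $\nu_{x,0}$-mass, so (11) gives
$$Q'_x(S_1)=Q_x(S_2)>Q_x(S_1).$$
Identification thus fails for an open set of $\theta$. $\square$

### 5.4 GAUSSIAN NOISE

If both the model and its rivals have Gaussian noise, neither a dimension bound nor genericity is needed.

**Theorem 4 (Identifiability without an additive outcome).** *Consider the continuous case with continuous $f_k$, nondegenerate Gaussian $(V,U)$, and $F$ a homeomorphism of $\mathbb R^{K+d}$. Within this class, the data determine $Q_x$ for every $x$ and every $d$.*

*Proof.* Lemma 1 identifies $v(x)$. Write $V\mid U=u\sim\mathcal N(b(u),\Omega^{-1})$, with $b$ affine, and put $\zeta=\Omega(v-b(u))$. Through $F^{-1}$, regard $\zeta$ as a continuous function of $(x,y)$.

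Let $\mu_0$ be the observational law. Let $\mu_k$ be the integral over $a$ of the law under $do(X_k=a)$. By (1),
$$\frac{d\mu_0}{d\mu_k}=p(v_k\mid v_{-k},u)=\sqrt{\frac{\Omega_{kk}}{2\pi}}\exp\Big(-\frac{\zeta_k^2}{2\Omega_{kk}}\Big).$$
Since $\mu_k$ has full support, the data determine this continuous function everywhere. Its maximum gives $\Omega_{kk}$, and its values then give $|\zeta_k|$.

The set $\{\zeta_k\ne0\}$ is homeomorphic to the complement of a hyperplane, and $\zeta_k$ has opposite signs on its two components. This determines $\zeta_k$ up to one global sign. The observational identity $\mathbb E[\zeta_kV_k]=1$ fixes the sign.

Now $\Omega=\mathbb E[\zeta\zeta^\top]$ is identified, and so is
$$w(x,y):=p(v\mid u)=(2\pi)^{-K/2}(\det\Omega)^{1/2}\exp(-\zeta^\top\Omega^{-1}\zeta/2).$$
Finally, $\mu_0(dx,dy)/w(x,y)=dx\,Q_x(dy)$. This determines $Q_x$ for almost every $x$, and for every $x$ by weak continuity. $\square$

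Taking $d=1$ and an additive outcome recovers the theorem of Saengkyongam and Silva (2020) for continuous equations and nondegenerate noise.

### 5.5 MODEL ESTIMATION

Saengkyongam and Silva fit one model to all regimes. In the setting of Theorem 3, we show that any sufficiently accurate fit with overlap predicts the joint effects accurately. A revealing model has *overlap $\varepsilon$* if $\min_x\pi_x(C)\ge\varepsilon$ almost surely. We write $\|\cdot\|$ for the total variation norm.

**Theorem 5 (Stability).** *Take a model as in Theorem 3(a), with overlap $\varepsilon>0$. There is a function $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, that has the following property. If a revealing rival has overlap $\varepsilon$, and each of its regime laws is within $\delta$ of the true one, then*
$$\max_x\|Q'_x-Q_x\|\le\omega(\delta).$$
*The function $\omega$ depends only on $\pi$, $\varepsilon$ and the law of $C$. If $\pi$ is also real analytic and $C$ has a bounded, compactly supported density, one can take $\omega(\delta)=A\delta^\alpha$ for some $A,\alpha>0$.*

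*Proof.* Let $\mathcal K$ be a compact set of regular points that contains no nonconstant match, and put $\beta=\Pr(C\notin\mathcal K)$. By Lemma 6, $\beta$ can be made arbitrarily small. For every $\eta>0$, there is $\tau>0$ such that, whenever $P\in\Delta$ has $\min_zP_z\ge\varepsilon$ and all $c_z\in\mathcal K$,
$$\max_z|R_z(P)-R_z(\pi(c_z))|_\infty\le\tau\ \Longrightarrow\ \max_z|P-\pi(c_z)|_\infty\le\eta.\tag{14}$$
Otherwise, compactness would give a match in $\mathcal K$ with $P\ne\pi(c_z)$ for some $z$.

Define $r_z$ everywhere by the right side of (12), and likewise $r'_z$. Modify the decoders on null sets so that $w_z\ge\varepsilon$ everywhere. The signed measure
$$(r'_{z,k}-r_{z,k})\nu'_{z,k}=(\nu'_{z,0}-\nu_{z,0})+r_{z,k}(\nu_{z,k}-\nu'_{z,k})$$
has norm at most $2\delta$. Also $\nu'_{z,k}\ge\varepsilon Q'_z$ for $k=0,\dots,K$. Consequently,
$$Q'_z(|r'_z-r_z|_\infty>\tau)\le\frac{2K\delta}{\varepsilon\tau},\qquad Q'_z(g_z\notin\mathcal K)\le\frac{\beta+\delta}{\varepsilon}.$$

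Apply (14) with $P=\pi'(C')$ and $c_z=g_z(Y'(z))$. A union bound over $z$ gives
$$\int|w'_x-w_x|\,dQ'_x\le\eta+\frac n\varepsilon\Big(\beta+\delta+\frac{2K\delta}\tau\Big).$$
Since $w_x(Q'_x-Q_x)=(w_x-w'_x)Q'_x+\nu'_{x,0}-\nu_{x,0}$, we obtain
$$\|Q'_x-Q_x\|\le\frac{\eta+\delta}\varepsilon+\frac n{\varepsilon^2}\Big(\beta+\delta+\frac{2K\delta}\tau\Big).\tag{15}$$
Choosing $\beta$ and $\eta$ first, and then $\delta$, proves the first claim.

For the rate, we use two published facts.

- The globally subanalytic sets form a polynomially bounded o-minimal structure (van den Dries, 1986). They include semialgebraic sets and graphs of analytic functions on closed cubes, and are closed under first-order definitions. A null such set has closure of lower dimension. A positive such function of $\eta$ exceeds some power $\eta^a$, $a>0$, near zero.
- A compact subanalytic set is the analytic image of a compact manifold of the same dimension (Bierstone and Milman, 1988, Theorem 0.1). If that dimension is below $d$, its $\eta$-neighborhood in $\mathbb R^d$ therefore has volume $O(\eta)$.

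Fix a closed cube containing the support of $C$. Let $S$ consist of its nonregular points and the points of nonconstant matches lying within it. Then $S$ is globally subanalytic, and it is null by Lemma 6. Take $\mathcal K$ to be the points of the cube at distance at least $\eta$ from $S$. This gives $\beta=O(\eta)$.

The supremum of the $\tau\le1$ satisfying (14) is a positive globally subanalytic function of $\eta$. We may therefore use $\tau=\eta^a$ for some $a>0$ and all small $\eta$. Setting $\eta=\delta^{1/(a+1)}$ in (15) proves the rate for small $\delta$. Enlarging $A$ covers the remaining values. $\square$

This yields a minimum-distance estimator. Suppose each regime law has been estimated to total variation error $\delta$. Choose a revealing model with overlap $\varepsilon$ whose largest distance to the estimates is within $\delta$ of the infimum. Its regime laws are within $3\delta$ of the truth, so its joint effects are within $\omega(3\delta)$. Estimates of the regimes that are consistent in total variation thus give consistent joint effects. In the analytic case, polynomial rates give polynomial rates.

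## 6 DISCUSSION

Single-variable experiments can identify interactions of every order, even when a hidden confounder modifies those interactions. In the finite case, it generically suffices that the outcome retains a confounder of dimension below $K$. When the outcome is invertible in its noise, dimension $K$ also suffices, and no larger dimension does.

The results have limits. Exact decoding of a continuous confounder requires a rich outcome, and excludes a single binary response. Finite treatments that cause one another are not covered. We have not settled $d=K$ for continuous treatments with observational data. We prove no stability bound for Theorem 2, and the constants in Theorem 5 are not explicit. We also give no efficient algorithm or empirical evaluation. A natural next step is to estimate the ratios (12) by classifying the regime from the outcome, and then to solve the matching equations (13) numerically.
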